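\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\one}{\bm{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\rt}{\tilde{r}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Fundamental limits for groupwise rank-one matrix estimation:\\
a short proof via maximum entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the groupwise spiked matrix model, a rank-one matrix is seen through Gaussian noise whose level changes from block to block. Behne and Reeves found the limiting relative entropy of this model, and from it the minimum mean-squared error, by a reduction to a general theorem on matrix tensor products. This paper gives a short, self-contained proof under the same assumptions. The hard step of the earlier proofs is an overlap concentration theorem. We replace it with an elementary consequence of the maximum-entropy property of the Gaussian distribution and one application of the Efron--Stein inequality. Two tangent-plane inequalities then give the formula. The argument applies directly to priors with finite fourth moments and bounds the error at every problem size.
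\end{abstract}

\section{Introduction}

Spiked matrix models describe data in which each measurement is a noisy product of two hidden variables. In applications such as heteroskedastic principal component analysis and clustering with covariates, the variables come in several types, and the quality of a measurement depends on the types involved. The limits of inference for such data are given by a simple formula. The known proofs of that formula are considerably less simple.

\paragraph{Groupwise spiked matrix model}
Following \citet{behne:2022}, consider latent vectors $\bx_k \in \reals^{n_k}$ and observations
\begin{align}
Y_{k\ell} = \sqrt{\frac{\lambda_{k\ell}}{N}}\, \bx_k \bx_\ell^\top + W_{k\ell}, \qquad k,\ell = 1,\dots,K. \label{eq:Ykl}
\end{align}
The noise entries are independent standard Gaussian variables, independent of the signal. The known matrix $\Lambda = (\lambda_{k\ell})$ has non-negative entries, but it need not be symmetric or positive semidefinite. The main theorem of Behne and Reeves (their Theorem~1) gives the limit of the relative entropy of the observations. We prove it in full, along with the resulting formulas for the minimum mean-squared error (MMSE).

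\subsection{Comparison with Prior Work}

Short proofs for the spiked Wigner model, such as that of \citet{elalaoui:2018}, use the convexity of $q \mapsto q^\top \Lambda q$, which fails here. We know of three approaches that do without it.
\begin{itemize}
\item \citet{behne:2022} invoke the matrix tensor product theorem of \citet{reeves:2020}. That theorem is proved by adaptive interpolation \citep{barbier:2019}, with a comparison lemma for differential equations and an overlap concentration theorem based on It\^o calculus.
\item \citet{chen:2022} use joint convexity in the signal-to-noise ratios to identify the limit as the viscosity solution of a Hamilton--Jacobi equation; see also \citet{dominguez:2024}.
\item \citet[Appendix~B]{camilli:2026} observe that joint convexity reduces the formula to two tangent inequalities and concentration of the overlap at one endpoint. This is the simplest earlier approach that we know and the closest to ours. (Our account of it relies on the summary in their introduction.)
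\end{itemize}
The first two approaches cover more general models than \eqref{eq:Ykl}. They are carried out for bounded signals, and \citet{reeves:2020} reaches finite fourth moments by a further Wasserstein continuity argument.

We use the two tangent inequalities and claim no novelty for them. They take a few lines, and they leave the difficulty in the concentration of the overlap. The usual proof of concentration \citep{barbier:2019,barbier:2021,dominguez:2024} has four parts, even when the overlap is a scalar:
\begin{enumerate}
\item a variance bound for the log-likelihood ratio;
\item a bound on the thermal fluctuations of the derivative of the Hamiltonian;
\item a bound on its quenched fluctuations, from the semiconvexity of the random free energy;
\item a transfer of these bounds to the overlap, by Gaussian integration by parts and Nishimori identities.
\end{enumerate}
Our proof keeps the first part and replaces the other three with Lemma~\ref{lem:maxent}, whose proof takes a few lines. Nothing is lost when the signal is unbounded, so the Wasserstein argument is not needed either.

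The tools themselves are classical. Joint convexity is a general property of Gaussian channels \citep{payaro:2009}. A non-asymptotic bound similar to our lower bound appears in \citet[Theorem~8]{reeves:2019}. The variance estimate follows the usual proof of the convex Poincar\'e inequality \citep[Chapter~3]{boucheron:2013}. The Gaussian maximum-entropy bound was used by \citet{elalaoui:2022} to control the information cost of stochastic localization. To our knowledge, its use to control the overlap (Lemmas~\ref{lem:maxent} and~\ref{lem:overlap}) is new.

\section{Fundamental Limits}

The data $Y$ consist of the matrices in \eqref{eq:Ykl} and the side information
\begin{align}
Y_k = \sqrt{r_k}\, \bx_k + W_k, \qquad k = 1,\dots,K, \label{eq:Yk}
\end{align}
where $r_k \ge 0$ and the $W_k$ are further independent standard Gaussian vectors.

\begin{assumption}\label{ass:1}
As $N \to \infty$:
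\begin{enumerate}
\item[A)] $K$ stays fixed and $b_k \coloneqq n_k/N$ tends to $\beta_k \in (0,\infty)$ for each $k$.
\item[B)] All latent variables are independent. Those in group $k$ have a fixed law $P_k$ whose second moment is one and whose fourth moment is finite.
\end{enumerate}
\end{assumption}

Write $D(\cdot\,\|\,\cdot)$ for relative entropy and $W$ for the collection of all noise variables. With $x \sim P_k$ and $w \sim \normal(0,1)$ independent, put
\begin{align*}
D_k(\gamma) \coloneqq D(\bbP_{\sqrt{\gamma}x + w} \,\|\, \bbP_w), \qquad
\cD_N(r,\Lambda) \coloneqq \frac1N D(\bbP_Y \,\|\, \bbP_W).
\end{align*}
Inequalities between vectors are entrywise. For any $b \in (0,\infty)^K$, define
\begin{align}
\Phi_b(q,\rt) &\coloneqq \sum_{k=1}^K b_k D_k(r_k + \rt_k) + \frac12 q^\top \Lambda q - \frac12 \rt^\top q, \notag\\
\cD^b(r,\Lambda) &\coloneqq \max_{0 \le q \le b}\ \inf_{\rt \ge 0}\ \Phi_b(q,\rt). \label{eq:cD}
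\end{align}
The maximum is attained because the infimum is upper semicontinuous in $q$. Throughout, $C$ denotes a constant that may change from line to line. It depends only on $K$ and on upper bounds for $r$, $\Lambda$, $(n_k/N)$, and the fourth moments.

\begin{theorem}\label{thm:entropy}
Under Assumption~\ref{ass:1}, $\cD_N(r,\Lambda) \to \cD^\beta(r,\Lambda)$ for all $r \in [0,\infty)^K$ and $\Lambda \in [0,\infty)^{K\times K}$. Moreover, with $b = (n_k/N)$,
\begin{align}
0 \le \cD_N(r,\Lambda) - \cD^b(r,\Lambda) \le C N^{-1/6}. \label{eq:rate}
\end{align}
\end{theorem}

The first assertion is Theorem~1 of \citet{behne:2022}. The rate is a by-product of the proof. For bounded signals, \citet{reeves:2020} obtains the better rate $N^{-1/5}$.

The link to estimation is the I-MMSE relation \citep{guo:2005}, which in this model reads
\begin{align}
2\,\partial_{r_k} \cD_N = \frac1N \E\big\|\E[\bx_k \mid Y]\big\|^2, \qquad
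2\,\partial_{\lambda_{k\ell}} \cD_N = \frac1{N^2} \E\big\|\E[\bx_k\bx_\ell^\top \mid Y]\big\|_F^2. \label{eq:IMMSE}
\end{align}
Differentiating the limit, as Behne and Reeves do, recovers their Theorem~2.

\begin{theorem}\label{thm:mmse}
Let Assumption~\ref{ass:1} hold, and let $(r,\Lambda)$ be such that \eqref{eq:cD}, with $b=\beta$, has exactly one maximizer $q^*$. Then
\begin{align*}
\frac{\E\|\bx_k - \E[\bx_k \mid Y]\|^2}{n_k} &\to 1 - \frac{q_k^*}{\beta_k}
&&\text{if $r_k>0$ or $q_k^*=0$,}\\
\frac{\E\|\bx_k\bx_\ell^\top - \E[\bx_k\bx_\ell^\top \mid Y]\|_F^2}{n_k n_\ell} &\to 1 - \frac{q_k^* q_\ell^*}{\beta_k\beta_\ell}
&&\text{if $\lambda_{k\ell}+\lambda_{\ell k}>0$ or $q_k^*q_\ell^*=0$.}
\end{align*}
\end{theorem}

\subsection{Proof Outline}

The function $\cD_N$ is convex, so it lies above its tangent planes. We compare the point $(r,\Lambda)$ with the points $(r+\rt,0)$, where the variables decouple. The tangent plane at a decoupled point is explicit and gives the lower bound.

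The tangent plane at $(r,\Lambda)$ gives the upper bound if the second quantity in \eqref{eq:IMMSE} is at most $q_kq_\ell + o(1)$, where $q_k$ is the first. By Cauchy--Schwarz it is enough to treat $k=\ell$. We must therefore bound the Frobenius norm of $M_k = \E[\bx_k\bx_k^\top \mid Y]$.

Consider one more observation $Z = \sqrt\delta\,\bx_k + \bw$. Given $Y$, its second-moment matrix is $I + \delta M_k$. By the maximum-entropy property, each large eigenvalue $\mu$ of $\delta M_k$ forces a relative entropy of about $\mu/2$ between $Z$ and pure noise. The small eigenvalues contribute little to the Frobenius norm. The precise statement is
\begin{align*}
\delta \|M_k\|_F \le 2 D(\bbP_{Z \mid Y} \,\|\, \bbP_{\bw}) + \sqrt{\delta \tr M_k}.
\end{align*}
The relative entropy on the right is the conditional mean of a difference of two log-likelihood ratios. Once the diagonal observations are discarded, each of these has variance $O(N)$. The relative entropy is then within $O(\sqrt N)$ of its mean, which is at most $\frac12\delta N q_k(r+\delta\one)$ by \eqref{eq:IMMSE}. This is the required bound, except that $q_k$ is evaluated at $r+\delta\one$. Since $q_k$ is monotone and bounded, the shift is negligible at some point close to $r$.

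Appendix~\ref{app:proofs} contains the full proofs.

\section{Conclusion}

The formula of Behne and Reeves follows from convexity, the Efron--Stein inequality, and the maximum-entropy property of the Gaussian distribution. The last of these bounds the matrix estimation problem by the vector estimation problem with slightly more side information, at every value of the parameters. The proof uses the fact that each group has a scalar overlap. We have not treated the matrix-valued overlaps of the general tensor product model.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

We list the latent variables as $x_1,\dots,x_n$, where $n = \sum_k n_k \le CN$.

\subsection{The Gaussian Channel}

The following facts are standard \citep{guo:2005,payaro:2009}. Appendix~\ref{app:channel} checks them under the moment assumption used here.

\begin{lemma}\label{lem:channel}
Let $U \in \reals^d$ satisfy $\E\|U\|^2<\infty$, and let $Y_a = \sqrt{\gamma_a}\,U_a + W_a$ for $a = 1,\dots,d$, where $W$ is an independent standard Gaussian vector. Then $F(\gamma) \coloneqq D(\bbP_Y\,\|\,\bbP_W)$ is convex and continuously differentiable on $[0,\infty)^d$, with one-sided derivatives on the boundary. Its partial derivatives are $\partial_a F = \frac12\E\big[\E[U_a \mid Y]^2\big]$, and they are non-decreasing in every coordinate of $\gamma$.
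\end{lemma}

Take $U$ to consist of all the $x_i$ and $x_ix_j$. The corresponding $\gamma$ has entries $r_k$ and $\lambda_{k\ell}/N$, so it is linear in $(r,\Lambda)$. Hence $\cD_N$ is convex and satisfies \eqref{eq:IMMSE}.

\subsection{The Overlap Inequality}

\begin{lemma}\label{lem:maxent}
Let $\bv$ be a square-integrable random vector with $M = \E[\bv\bv^\top]$, and let $\bw$ be an independent standard Gaussian vector. Then
\begin{align*}
\|M\|_F \le 2 D(\bbP_{\bv+\bw}\,\|\,\bbP_{\bw}) + \sqrt{\tr M}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu_i \ge 0$ be the eigenvalues of $M$. Since $\bv+\bw$ has second-moment matrix $I+M$,
\begin{align*}
2D(\bbP_{\bv+\bw}\,\|\,\bbP_{\bw})
= 2D\big(\bbP_{\bv+\bw}\,\|\,\normal(0,I+M)\big) + \tr M - \log\det(I+M)
\ge \sum_i \big(\mu_i - \log(1+\mu_i)\big).
\end{align*}
The summands are non-negative, and $\log(1+\mu) \le \sqrt\mu$ for $\mu\ge0$. The triangle inequality and $\|\cdot\|_2 \le \|\cdot\|_1$ therefore give
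\[
\|M\|_F = \Big(\sum_i \mu_i^2\Big)^{1/2} \le \sum_i \big(\mu_i - \log(1+\mu_i)\big) + \Big(\sum_i \mu_i\Big)^{1/2}. \qedhere
\]
\end{proof}

Let $Y^\circ$ be the data with the diagonal entries of the blocks $Y_{kk}$ removed, and define $\cD_N^\circ$ from $Y^\circ$ as $\cD_N$ is defined from $Y$. This step is what makes four moments sufficient. By the chain rule and the convexity of relative entropy,
\begin{align}
0 \le \cD_N - \cD_N^\circ \le \frac1N \sum_{i=1}^n \frac{\max_k\lambda_{kk}}{2N}\,\E x_i^4 \le \frac CN. \label{eq:diag}
\end{align}
Let $L$ be the log-density of $Y^\circ$ with respect to the standard Gaussian measure, evaluated at $Y^\circ$. Thus $\E L = N\cD_N^\circ(r,\Lambda)$.

\begin{lemma}\label{lem:variance}
$\Var(L) \le CN$.
\end{lemma}

\begin{proof}
Write $Y^\circ = S + W^\circ$ as signal plus noise. Then $L = \varphi(Y^\circ)$, where
\begin{align*}
\varphi(y) = \log \E \exp\big(\langle S,y\rangle - \|S\|^2/2\big)
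\end{align*}
is smooth and convex, and $\nabla\varphi(Y^\circ) = \E[S \mid Y^\circ]$ by Bayes' rule. The variable $L$ is square-integrable, because $\varphi$ lies between an affine function and $\|y\|^2/2$, and $\E\|Y^\circ\|^4<\infty$.

Let $\xi$ run over the latent variables and the noise entries, and let a superscript $\xi$ indicate that $\xi$ has been replaced by an independent copy. The Efron--Stein inequality \citep[Theorem~3.1]{boucheron:2013} states that $\Var(L) \le \sum_\xi \E(L-L^\xi)_+^2$. Let $A$ be the set of coordinates of $Y^\circ$ that involve $\xi$, and put $\Delta = Y^\circ_A - (Y^\circ_A)^\xi$. Convexity gives $L - L^\xi \le \langle \E[S_A \mid Y^\circ], \Delta\rangle$. By Cauchy--Schwarz and Jensen,
\begin{align}
\E(L-L^\xi)_+^2 \le \big(\E\|S_A\|^4\big)^{1/2}\big(\E\|\Delta\|^4\big)^{1/2}. \label{eq:ES}
\end{align}

If $\xi$ is a noise entry, then $A$ is a single coordinate and $\E\Delta^4 = 12$. So \eqref{eq:ES} is at most $C$ for each of the $n$ entries from \eqref{eq:Yk}, and at most $C/N$ for each of the $n(n-1)$ entries from \eqref{eq:Ykl}.

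If $\xi = x_i$, then $\|S_A\|^2 \le Cx_i^2\big(1+\frac1N\sum_{j\ne i}x_j^2\big)$. Independence gives $\E\|S_A\|^4 \le C$, and $\E\|\Delta\|^4 \le 16\,\E\|S_A\|^4$. So \eqref{eq:ES} is at most $C$ for each of these $n$ variables. The sum over all $\xi$ is at most $CN$.
\end{proof}

Fix $\Lambda$. By Lemma~\ref{lem:channel}, $\cD_N^\circ$ is convex, and
\begin{align*}
q_k(r) \coloneqq 2\,\partial_{r_k}\cD_N^\circ(r,\Lambda) = \frac1N\E\big\|\E[\bx_k \mid Y^\circ]\big\|^2
\end{align*}
lies in $[0,b_k]$ and is non-decreasing in every coordinate of $r$.

\begin{lemma}\label{lem:overlap}
For all $r \ge 0$, $\delta\in(0,1]$, and $k,\ell$,
\begin{align*}
2\,\partial_{\lambda_{k\ell}}\cD_N^\circ(r,\Lambda)
\le \Big(q_k(r+\delta\one) + \frac{C}{\delta\sqrt N}\Big)\Big(q_\ell(r+\delta\one) + \frac{C}{\delta\sqrt N}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $M_k = \E[\bx_k\bx_k^\top \mid Y^\circ]$, and let $\bx'$ be a conditionally independent copy of the latent variables given $Y^\circ$. Apply Lemma~\ref{lem:channel}, add the missing diagonal terms if $k=\ell$, and use Cauchy--Schwarz:
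\begin{align}
2N^2\,\partial_{\lambda_{k\ell}}\cD_N^\circ
\le \E\big\|\E[\bx_k\bx_\ell^\top \mid Y^\circ]\big\|_F^2
= \E\big[\langle\bx_k,\bx_k'\rangle\langle\bx_\ell,\bx_\ell'\rangle\big]
\le \big(\E\|M_k\|_F^2\big)^{1/2}\big(\E\|M_\ell\|_F^2\big)^{1/2}. \label{eq:CS}
\end{align}

Let $Z = \sqrt\delta\,\bx_k + \bw$ with fresh standard Gaussian noise $\bw$, and define $L'$ from $(Y^\circ,Z)$ as $L$ is defined from $Y^\circ$. A rotation turns the pair $(Y_k,Z)$ into an observation of $\bx_k$ at signal-to-noise ratio $r_k+\delta$ and an independent vector of pure noise. So $L'$ is the log-likelihood ratio of the model with parameters $(r+\delta e_k,\Lambda)$. In particular, Lemma~\ref{lem:variance} applies to it, and
\begin{align*}
0 \le 2\,\E[L'-L] = N\int_0^\delta q_k(r+te_k)\,dt \le \delta N q_k(r+\delta\one).
\end{align*}

The difference $L'-L$ is the conditional log-density of $Z$ given $Y^\circ$ with respect to $\bbP_{\bw}$. Hence $\E[L'-L \mid Y^\circ] = D(\bbP_{Z\mid Y^\circ}\,\|\,\bbP_{\bw})$. Lemma~\ref{lem:maxent}, applied to the conditional law of $\sqrt\delta\,\bx_k$, gives
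\begin{align*}
\delta\|M_k\|_F \le 2\,\E[L'-L \mid Y^\circ] + \sqrt{\delta\tr M_k}.
\end{align*}
Taking $L^2$ norms and using $\E\tr M_k = n_k$, we obtain
\begin{align*}
\delta\big(\E\|M_k\|_F^2\big)^{1/2}
&\le 2\,\E[L'-L] + 2\sqrt{\Var(L')} + 2\sqrt{\Var(L)} + \sqrt{\delta n_k}\\
&\le \delta N q_k(r+\delta\one) + C\sqrt N.
\end{align*}
Substituting this into \eqref{eq:CS} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

Let $b = (n_k/N)$. Without pairwise observations the variables decouple, so for every $\rt\ge0$,
\begin{align*}
\cD_N(r+\rt,0) = \cD_N^\circ(r+\rt,0) = \sum_k b_kD_k(r_k+\rt_k).
\end{align*}

\paragraph{Upper bound}
Let $J = \lceil N^{1/6}\rceil$ and $\delta = J^{-2}$. The sum $\sum_k q_k(r+j\delta\one)$ is at most $C$, and each of its terms is non-negative and non-decreasing in $j$. Hence there is a $j\in\{0,\dots,J-1\}$ such that $r' = r+j\delta\one$ satisfies
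\begin{align*}
q_k(r'+\delta\one) \le q_k(r') + C/J \qquad\text{for all } k.
\end{align*}
Put $q = (q_k(r'))$, so that $0\le q\le b$. Lemma~\ref{lem:overlap} gives $2\,\partial_{\lambda_{k\ell}}\cD_N^\circ(r',\Lambda) \le q_kq_\ell + CN^{-1/6}$. Now evaluate the tangent plane of $\cD_N^\circ$ at $(r',\Lambda)$ at the point $(r+\rt,0)$. Since $0 \le r'-r \le J^{-1}\one$,
\begin{align*}
\cD_N^\circ(r,\Lambda) \le \cD_N^\circ(r',\Lambda)
&\le \cD_N^\circ(r+\rt,0) + \frac12(r'-r-\rt)^\top q + \sum_{k,\ell}\lambda_{k\ell}\,\partial_{\lambda_{k\ell}}\cD_N^\circ(r',\Lambda)\\
&\le \Phi_b(q,\rt) + CN^{-1/6}.
\end{align*}
Neither $q$ nor $C$ depends on $\rt$. Taking the infimum over $\rt\ge0$ and using \eqref{eq:diag} proves the upper bound in \eqref{eq:rate}.

\paragraph{Lower bound}
For $\rt\ge0$, put $p_k = 2b_kD_k'(r_k+\rt_k) = 2\,\partial_{r_k}\cD_N(r+\rt,0)$. At the point $(r+\rt,0)$, let $u_i = \E\big[\E[x_i\mid Y]^2\big] \le 1$. Then $\E\big[\E[x_ix_j\mid Y]^2\big]$ equals $u_iu_j$ for $i\ne j$ by independence, and it is at least $1 \ge u_i^2$ for $i=j$ by Jensen. So \eqref{eq:IMMSE} gives $2\,\partial_{\lambda_{k\ell}}\cD_N(r+\rt,0) \ge p_kp_\ell$. The tangent plane at this point yields
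\begin{align}
\cD_N(r,\Lambda) \ge \Phi_b(p,\rt). \label{eq:lower}
\end{align}

It remains to choose $\rt$. Fix $0\le q\le b$ with $\inf\Phi_b(q,\cdot)>-\infty$, and fix $\eta>0$. The function $\Phi_b(q,\rt)+\frac\eta2\one^\top\rt$ tends to infinity with $\|\rt\|$, so it has a minimizer $\rt\ge0$. There $p_k \ge q_k-\eta$, with equality if $\rt_k>0$. It follows that $\rt^\top p \le \rt^\top q$. Since $p$ and $\Lambda$ have non-negative entries, it also follows that $p^\top\Lambda p \ge q^\top\Lambda q - C\eta$. By \eqref{eq:lower},
\begin{align*}
\cD_N(r,\Lambda) \ge \Phi_b(q,\rt) - C\eta \ge \inf\Phi_b(q,\cdot) - C\eta.
\end{align*}
Letting $\eta\to0$ and maximizing over $q$ proves the lower bound in \eqref{eq:rate}.

\paragraph{Passage to the limit}
We only need $\cD^b$ to be continuous in $b$. The substitution $q_k = b_kt_k$ gives
\begin{align*}
\cD^b = \max_{t\in[0,1]^K}\Big\{\sum_k b_k\inf_{s\ge0}\Big(D_k(r_k+s)-\frac{st_k}2\Big) + \frac12\sum_{k,\ell}\lambda_{k\ell}t_kt_\ell b_kb_\ell\Big\}.
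\end{align*}
For each $t$, the expression in braces is either identically $-\infty$ or becomes convex in $b$ after adding $\frac12\|\Lambda\|_F\|b\|^2$. Thus $\cD^b+\frac12\|\Lambda\|_F\|b\|^2$ is a finite convex function on $(0,\infty)^K$, and so it is continuous. \qed

\subsection{Proof of Theorem~\ref{thm:mmse}}

Let $G(q) = \inf_{\rt\ge0}\Phi_\beta(q,\rt)$. Let $\bar G(q) \le G(q)$ be the infimum over the larger set $\rt\ge-r$, that is,
\begin{align}
\bar G(q) = \frac12r^\top q + \frac12q^\top\Lambda q + \inf_{h\ge0}\Big\{\sum_k\beta_kD_k(h_k) - \frac12h^\top q\Big\}. \label{eq:Gbar}
\end{align}
Put $c_k = 2\beta_kD_k'(r_k) \le \beta_k$. By the convexity of $D_k$, we have $\bar G(q) = G(q)$ whenever $q\ge c$. If $q_k\le c_k$, the infimum over $\rt_k$ in $G$ is attained at zero, so raising $q_k$ to $c_k$ does not decrease $G$. Hence $\cD^\beta = \max_{0\le q\le\beta}\bar G(q)$, and every maximizer of $\bar G$ also maximizes $G$. At the given $(r,\Lambda)$, then, $q^*$ is the only maximizer of $\bar G$.

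The last term in \eqref{eq:Gbar} is upper semicontinuous and does not involve $(r,\Lambda)$. By compactness, the maximizers at nearby parameters converge to $q^*$. Each difference quotient of $\cD^\beta$ lies between the corresponding slopes of \eqref{eq:Gbar} at the old and the new maximizer. Therefore
\begin{align*}
2\,\partial_{r_k}\cD^\beta = q_k^*, \qquad 2\,\partial_{\lambda_{k\ell}}\cD^\beta = q_k^*q_\ell^*,
\end{align*}
with one-sided derivatives on the boundary.

Let $\partial$ be any one of these partial derivatives. By convexity, $\partial\cD_N$ is at most every forward difference quotient of $\cD_N$, so Theorem~\ref{thm:entropy} gives $\limsup_N\partial\cD_N \le \partial\cD^\beta$. The matching lower bound follows from backward quotients if the coordinate is positive, and from $\partial\cD_N\ge0$ if $\partial\cD^\beta=0$. As $\partial_{\lambda_{k\ell}}\cD_N = \partial_{\lambda_{\ell k}}\cD_N$, this covers every case in the statement. The theorem now follows from \eqref{eq:IMMSE}, since $\E\|\bx_k\|^2 = n_k$ and $\E\|\bx_k\bx_\ell^\top\|_F^2/(n_kn_\ell)\to1$. \qed

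\section{Proof of Lemma~\ref{lem:channel}}\label{app:channel}

This appendix contains only known material. Write $g_a(\gamma) = \E\big[\E[U_a\mid Y]^2\big]$.

\paragraph{Gradient}
The law of $(U,Y)$ is continuous in $\gamma$ in total variation, by Scheff\'e's lemma. For a bounded function $V$ of $U$, it follows that
\begin{align*}
\E\big[\E[V\mid Y]^2\big] = \max_{|f|\le\|V\|_\infty}\E\big[2Vf(Y)-f(Y)^2\big]
\end{align*}
is continuous in $\gamma$. Conditional expectation is a contraction in $L^2$, so $g_a$ is a uniform limit of such functions and is continuous too.

The scalar I-MMSE relation \citep[Theorem~1]{guo:2005}, written for relative entropy, states that if $\E u^2<\infty$ and $w\sim\normal(0,1)$ is independent of $u$, then
\begin{align*}
D(\bbP_{\sqrt s\,u+w}\,\|\,\bbP_w) = \frac12\int_0^s\E\big[\E[u\mid\sqrt t\,u+w]^2\big]\,dt.
\end{align*}
Apply it to the law of $U_a$ given $(Y_c)_{c\ne a}$. The chain rule for relative entropy then gives $\partial_aF = g_a/2$.

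\paragraph{Monotonicity}
By a rotation, raising $\gamma_c$ by $\eps$ is equivalent to making a further observation $Z = \sqrt\eps\,U_c+w$. By orthogonality,
\begin{align}
g_a(\gamma+\eps e_c) - g_a(\gamma) = \E\big(\E[U_a\mid Y,Z]-\E[U_a\mid Y]\big)^2 \ge 0. \label{eq:increment}
\end{align}

\paragraph{Convexity}
Suppose first that $U$ is bounded, and let $\Sigma = \Cov(U\mid Y)$. Observing $Z$ reweights the posterior by $\exp(\sqrt\eps\,ZU_c-\eps U_c^2/2)$. Taylor's formula in the exponent gives
\begin{align*}
\E[U_a\mid Y,Z]-\E[U_a\mid Y] = \sqrt\eps\,Z\,\Sigma_{ac} + O\big(\eps(1+Z^2)\big)
\end{align*}
for $\eps\le1$, with a constant that depends only on the bound on $U$. So \eqref{eq:increment} equals $\eps\,\E\Sigma_{ac}^2+O(\eps^{3/2})$, uniformly in $\gamma$. Hence $F$ is twice continuously differentiable with Hessian $\frac12(\E\Sigma_{ac}^2)_{a,c}$. This matrix is positive semidefinite by the Schur product theorem. Equivalently, the mutual information $I(U;Y) = \frac12\sum_a\gamma_a\E U_a^2-F(\gamma)$ is concave.

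For general $U$, let $B$ be the indicator of $\{\|U\|\le T\}$. Then
\begin{align*}
I(U;Y) = \bbP(B=1)\,I(U;Y\mid B=1) + I(B;Y) + \bbP(B=0)\,I(U;Y\mid B=0).
\end{align*}
The first term is concave in $\gamma$. The second is at most the entropy of $B$, and the third is at most $\frac12\max_a\gamma_a\,\E[\|U\|^2(1-B)]$. Both tend to zero as $T\to\infty$. So $I(U;Y)$ is concave and $F$ is convex. \qed

\end{document}
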